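\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\prob}[1]{\mathbb{P}[#1]}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{Information Source Finding with Direction and Time Queries: A Subpolynomial Budget for Homogeneous SI Diffusion on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many queries are needed to find the source of a diffusion on a known graph, when a respondent can be asked whether she is the source, who informed her, and when. Each answer is truthful independently with probability at least $p$, for a fixed $p>1/2$. For Susceptible-Infected diffusion with unit rates on any connected $n$-node graph, with no bound on the degrees, and for any $\varepsilon>0$, we prove that $N^{\varepsilon}(\log(n/\delta))^{O_\varepsilon(1)}$ adaptive queries find the source of an outbreak of size $N$ with probability $1-\delta$. For fixed $\delta$, a budget of $n^{O(\log\log\log n/\log\log n)}$ is enough. The result extends to independent, edge-dependent delays with known laws of increasing failure rate average, at a cost polylogarithmic in the ratio of their time scales. Conversely, some unit-rate graphs require a superpolylogarithmic adaptive budget, and some require a linear non-adaptive budget. The worst-case adaptivity gap is therefore $n^{1-o(1)}$. The proof uses the Kahn--Kalai theorem of Park and Pham to show that a search walk can be cut into logarithmically many pieces, within each of which it behaves as the model predicts.
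\end{abstract}

\section{Introduction}

When a rumor, a virus or a disease has spread over a network, one would like to know where it began. Shah and Zaman \cite{SZ} showed that on regular trees a single snapshot of the infected nodes says a great deal about the source. Choi and Yi \cite{CY} (see also \cite{CMW}) added \emph{querying}: infected nodes are asked whether they are the source and which neighbor informed them, and they may lie. They compared the budgets of non-adaptive and adaptive schemes and called the ratio the \emph{adaptivity gap}. Their analysis is for regular trees. For networks with cycles and hubs, such as a Facebook graph, they report simulations.

This leaves a basic question: can a small budget find the source on \emph{every} graph? If the edge delays are deterministic and known, then $\log_2 n$ direction queries suffice on every $n$-node graph \cite{EKS}. That argument needs the exact metric, and it can fail badly when answers only point along approximately shortest paths \cite{DMS}. With random delays the metric is hidden. Pinto, Thiran and Vetterli \cite{PTV} introduced observers that report from whom and at what time they were infected, and gave an estimator that is optimal on trees and heuristic elsewhere. Adaptive schemes with random delays have been evaluated on real networks \cite{SCT} and analyzed on tree models \cite{OVST}. Lecomte, \'Odor and Thiran \cite{LOT} determined the number of time queries needed on a path, and name other graphs as the main open question. The best guarantee we know of that holds on all graphs comes from Aldous's warm start \cite{Aldous}: ask about $\sqrt N$ of the $N$ infected nodes for their infection times, and trace back from the earliest.

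High degrees are a real obstacle. Join two hubs by $m$ disjoint paths of two unit-rate edges. The infection crosses from one hub to the other in time of order $m^{-1/2}$, although any given middle node is typically at distance of order one from both. So infection paths pass quickly through nodes that the model regards as far away, and this can happen at many nested scales.

In this paper a query consists of an identity, a direction and a time question. The graph and the delay laws are known, and the delays are independent. Our contributions are as follows.

First, for Susceptible-Infected (SI) diffusion with unit rates on any connected graph, a fixed truthfulness level and any $\varepsilon>0$, an adaptive budget of $N^{\varepsilon}(\log(n/\delta))^{O_\varepsilon(1)}$ gives detection probability $1-\delta$ (Theorem~\ref{thm:upper}). This is the main result. It also holds for edge-dependent delay laws of increasing failure rate average, with $\log(n\kappa/\delta)$ in place of $\log(n/\delta)$, where $\kappa$ is the ratio of the slowest to the fastest time scale.

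Second, no polylogarithmic budget works on all graphs, even with unit rates and truthful answers, and a polynomial budget is necessary if $\kappa$ is unrestricted (Theorem~\ref{thm:lower}).

Third, non-adaptive querying needs a linear budget in the worst case (Theorem~\ref{thm:na}). For fixed $\delta\le1/2$ and $\ln\kappa\le\ln^3n$, the ratio of the two worst-case budgets is thus $n^{1-o(1)}$ (Theorem~\ref{thm:gap}).

We close with the relation to earlier work. Compared with \cite{CY}, we add the time question of \cite{PTV}, require each answer to be true with probability above $1/2$, and drop every assumption on the topology. Our budgets grow with the outbreak, since on a general graph the snapshot may carry no information. The hierarchy of ball sizes in our algorithm is modeled on the emulators of Thorup and Zwick \cite{TZ} and their analysis as hopsets \cite{HP}, which concern a known metric. Accepting a move only when its gain pays for its length is the idea behind Ekeland's principle \cite{Ekeland}. We also use the standard device of sprinkling, and the theorem of Park and Pham \cite{PP}. Our lower bound follows the hidden-path method for local search \cite{Aldous,Aaronson}.

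\section{Model Preliminaries}

\subsection{Diffusion Model}

Let $G=(V,E)$ be a finite connected simple graph with $n\ge2$ nodes. Edge $e$ has delay $\omega_e=\phi_e(\xi_e)$, where the $\xi_e$ are independent exponential variables of mean one, and $\phi_e:(0,\infty)\to(0,\infty)$ is nondecreasing with
\begin{equation}\label{eq:ifra}
\phi_e(ax)\le a\,\phi_e(x)\qquad\text{for all }a\ge1,\ x>0 .
\end{equation}
The SI model with rates $\lambda_e$ is the case $\phi_e(x)=x/\lambda_e$. In general, \eqref{eq:ifra} says that $\omega_e$ has increasing failure rate average \cite{BP}. Examples are gamma and Weibull delays of shape at least one, uniform delays and constant delays. We call $(G,(\phi_e))$ a \emph{network}, and put
\[
\kappa=\max_e\phi_e(1)\big/\min_e\phi_e(1).
\]
Thus $\kappa=1$ for identically distributed delays.

Let $T(u,v)$ be the shortest-path distance with edge lengths $\omega_e$. The diffusion starts from an unknown source $v_1$ and reaches $v$ at time $t(v)=T(v_1,v)$. The \emph{parent} of $v\ne v_1$ is its predecessor on a shortest path from $v_1$. The snapshot $V_N$ consists of the $N$ earliest nodes, where $2\le N\le n$. Ties are broken arbitrarily.

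\subsection{Querying Model and Algorithm Classes}

\noindent{\bf\em Queries and untruthful answers.}
The querier knows the network and $V_N$. One unit of budget buys three answers from a node $v\in V_N$: whether $v$ is the source, who its parent is, and the value $t(v)+t_0$, where $t_0$ is an unknown starting time. Each answer is truthful with probability at least $p>1/2$, independently from query to query, and is arbitrary otherwise. A node may be queried repeatedly.

\begin{definition}[Classes $\mathcal{NA}(K)$ and $\mathcal{AD}(K)$]
The class $\mathcal{AD}(K)$ consists of all randomized algorithms that make at most $K$ queries, each possibly depending on the earlier answers, and output a node $\hat v$. The class $\mathcal{NA}(K)$ consists of those that choose all queries before seeing any answer.
\end{definition}

The \emph{detection probability} is the infimum of $\prob{\hat v=v_1}$ over all sources and all permitted behaviors of the respondents. We count queries only, and make no claim about computation time.

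\section{Main Results}

Throughout, $0<\delta<1$ and
\[
\ell=\lceil C_0\ln(n\kappa/\delta)\rceil,\qquad r=\lceil \ell/(p-1/2)^2\rceil ,
\]
where $C_0$ is a sufficiently large absolute constant. To \emph{interview} a node is to query it $r$ times and keep a most frequent answer to each of the three questions.

\subsection{NA-Querying: Necessary and Sufficient Budgets}

\begin{theorem}\label{thm:na}
On every network, some algorithm in $\mathcal{NA}(Nr)$ has detection probability at least $1-\delta$. For every $n\ge10$ there is a unit-rate tree on $n$ nodes on which, for $N=n$ and truthful answers, every algorithm in $\mathcal{NA}(K)$ with detection probability at least $1/2$ has $K\ge\frac38\lfloor (n-1)/9\rfloor$.
\end{theorem}

So in the worst case a non-adaptive querier must ask a constant fraction of the population.

\subsection{AD-Querying: Necessary and Sufficient Budgets}

\noindent{\bf\em (1) Necessary budget.}

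\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For each item below there are arbitrarily large networks with exponential delays on which, for $N=n$ and truthful answers, every algorithm in $\mathcal{AD}(K)$ with detection probability at least $1/2$ satisfies the stated bound.
\begin{itemize}
\item[(a)] All rates are one, and $K\ge\exp(c(\ln n)^{1/3})$.
\item[(b)] $\ln\kappa=O(\ln^2n)$, and $K\ge\exp(c\sqrt{\ln n\,\ln\ln n})$.
\item[(c)] $\kappa$ is unrestricted, and $K\ge c\,n^{1/3}$.
\end{itemize}
\end{theorem}

By (a), the logarithmic bound of \cite{EKS} does not survive random delays, even with time answers. By (c), a subpolynomial bound must restrict $\kappa$ in some way.

\smallskip
\noindent{\bf\em (2) Sufficient budget.}
Our algorithm, {\bf JUMP}$(k)$, has an integer parameter $k\ge1$. It walks backward in time, either stepping to the parent or jumping to a node on a short list. The lists and the rule for accepting a jump are fixed before any query is made.

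Put $\mu=1/\lceil \ell n^2/\delta\rceil$, choose the unit of time so that $\min_e\phi_e(1)=2/\mu$, and put
\[
W=\lceil 2n\kappa/\mu^2\rceil,\qquad \eta=\frac{\delta}{200n^2W},\qquad B=N^{1/k},\qquad J_i=\ell^{\,8(2k+1)^{i+1}}\quad(i\ge-1).
\]

\emph{Certified bounds.} For $m\in\{1,\dots,n\}$, let $R_m(u)$ be the least $s$ such that at least $m$ nodes $v$ satisfy $T(u,v)\le s$. Let $\mathcal X$ be the family of the $2n^2$ random variables $T(u,v)$ and $R_m(u)$. Choose integers $\bar X\in\{0,\dots,W\}$, one for each $X\in\mathcal X$, that minimize
\begin{equation}\label{eq:phi}
\prob{X>\bar X\text{ for some }X\in\mathcal X}+\eta\sum_{X\in\mathcal X}\bar X .
\end{equation}
Write $D(u,v)$ for the bound chosen for $T(u,v)$, and $\rho_m(u)$ for the bound chosen for $R_m(u)$. For real $m\in(0,n]$, the symbols $R_m$ and $\rho_m$ mean $R_{\lceil m\rceil}$ and $\rho_{\lceil m\rceil}$. Put $\sigma_i=\rho_{B^i}$ for $0\le i\le k$.

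\emph{Lists.} Let $\cS=\{0,1,2,4,\dots,2^{\ell-2}\}$. Given a node $u$, a \emph{level} $i\in\{0,\dots,k-1\}$ and $s\in\cS$, scan the nodes $z$ with $\sigma_i(z)\le s$ in nondecreasing order of $D(u,z)$. Keep $z$ if
\[
\prob{T(z,z')\le 2s\text{ for some previously kept }z'}<1/2 ,
\]
and stop once $\lceil4B\rceil$ nodes are kept. The list $\cL(u)$ is the union of the kept sets over all $i$ and $s$.

\emph{Admissible jumps.} Let $\chi(g)=g\log_2g$. A jump from $u$ to $z$ is \emph{admissible at level $i$} if its \emph{gain} $g=t(u)-t(z)$ is at least $2$ and
\begin{equation}\label{eq:adm}
\frac{\sigma_i(u)}{2J_{i-1}}+\frac{D(u,z)}{J_i}\le\chi(g).
\end{equation}

\begin{algorithm}[h]
\caption{{\bf JUMP}$(k)$}
\KwIn{Network, snapshot $V_N$, budget $K$, parameters $p,\delta$}
\KwOut{Estimator $\hat v$}
Interview any node $u\in V_N$\;
\While{$u$ does not declare itself the source and the budget is not exhausted}{
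Interview the parent of $u$ and all nodes of $\cL(u)\cap V_N$, reusing earlier interviews\;
Let $Z$ consist of the parent and all $z\in\cL(u)\cap V_N$ for which the jump from $u$ to $z$ is admissible at some level\;
$u\leftarrow$ an earliest node of $Z$\;
}
Return $\hat v=u$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every network satisfying \eqref{eq:ifra}, every $N$, every $0<\delta<1$ and every integer $k\ge1$, the detection probability of {\bf JUMP}$(k)$ is at least $1-\delta$ if
\begin{equation}\label{eq:budget}
K\ge\frac{N^{2/k}\,\ell^{\,24(2k+1)^k}}{(p-1/2)^2}.
\end{equation}
In particular, if $p$ is fixed and $\ln(\kappa/\delta)\le(\ln n)^{O(1)}$, a budget of $n^{O(\ln\ln\ln n/\ln\ln n)}$ is sufficient.
\end{theorem}

The graph enters \eqref{eq:budget} only through $\ln n$. No assumption is made on degrees, cycles or growth, and passage times need not be concentrated. Taking $k=\lceil2/\varepsilon\rceil$ lowers the exponent of $N$ from the $1/2$ of the warm start to any $\varepsilon>0$. The power of $\ell$ is large, so the bound is an asymptotic one.

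\subsection{Adaptivity Gap: Lower and Upper Bounds}

\begin{definition}[Worst-case adaptivity gap]
Let $K_{na}(n)$ and $K_{ad}(n)$ be the least budgets with which the respective classes achieve detection probability $1-\delta$ for every $N$ on every network with at most $n$ nodes and $\ln\kappa\le\ln^3n$. The adaptivity gap is $\mathrm{AG}(n)=K_{na}(n)/K_{ad}(n)$.
\end{definition}

\begin{theorem}\label{thm:gap}
Fix $0<\delta\le1/2$ and $p>1/2$. There are $c,C>0$ such that, for all large $n$,
\[
n^{1-C\ln\ln\ln n/\ln\ln n}\le\mathrm{AG}(n)\le n\exp\big(-c\sqrt{\ln n\,\ln\ln n}\big).
\]
\end{theorem}

\section{Proofs}

Let $C_1$ be the absolute constant in the Park--Pham theorem stated below. Since $W$ and $1/\eta$ are bounded by polynomials in $\ell n\kappa/\delta$, we can fix $C_0$ so that
\begin{equation}\label{eq:ell}
\ell\ge100,\qquad W\le2^{\ell-2},\qquad \eta>0.9^\ell,\qquad n^2\ell^22^{-\ell}\le\delta/10,\qquad \ell\ge8C_1\log_2n .
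\end{equation}
By Hoeffding's inequality, if each node is interviewed at most once, all interviews are correct except with probability $3ne^{-2\ell}\le\delta/10$.

\subsection{Proof of Theorem~\ref{thm:na}}

For the first claim, interview every infected node. For the second, take $h=\lfloor(n-1)/9\rfloor$ stars with eight leaves each. Join their centers to one further node, and attach any remaining nodes to that node. Choose the source uniformly among the $8h$ leaves of the stars. The star containing the source receives a query with probability at most $K/h$. If it receives none, the answers have the same law for each of its eight leaves. The probability of success is therefore at most $K/h+1/8$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Construction.} Fix integers $1\le k\le h$. List the subsets of $\{1,\dots,h\}$ of size at most $k$ as $A_0=\emptyset,A_1,\dots,A_L$, in increasing order of $\sum_{j\in A}2^j$. Put $Q=8L^2$. \emph{Layer} $a$ has one node for each labeling $A_a\to\{1,\dots,Q\}$. The number $n_0$ of layer nodes satisfies $Q^k<n_0\le(L+1)Q^k$.

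A node $v$ of layer $a\ge1$ has \emph{rank} $j=\min A_a$. Every set in the list from $A_a\setminus\{j\}$ to $A_{a-1}$ is the union of $A_a\setminus\{j\}$ with a subset of $\{1,\dots,j-1\}$. The \emph{lower neighbors} of $v$ are the nodes of layer $a-1$ that agree with $v$ on $A_a\setminus\{j\}$. Their number $d_a$ divides $Q^k$. Put $\Lambda=n_0^5$. We join $v$ to its lower neighbors by \emph{links}, in one of two ways.
\begin{itemize}
\item \emph{Weighted version.} There is one link to each lower neighbor, an edge of rate $\Lambda^{-j}/d_a$. Put $\theta_j=\Lambda^j$.
\item \emph{Unit-rate version.} There are $m_j=Q^k\Lambda^{2(h+1-j)}$ links, divided evenly among the lower neighbors. Each is a path of two unit-rate edges through a new middle node. Put $\theta_j=m_j^{-1/2}$.
\end{itemize}
In both versions $\theta_j=\Lambda\theta_{j-1}$. Let $\Omega(v)$ be the array of edge delays on the links from $v$ to its lower neighbors. Let $\zeta(v)$ be the delay of the fastest of these links, and $\gamma(v)$ its lower end. The fastest links form a tree on the layer nodes.

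\emph{The infection follows this tree.} We claim that, with probability at least $0.9$, every node $v$ of every rank $j$ has $\zeta(v)\le n_0\theta_j$, and its other links are all slower by more than $\theta_j/(40n_0^2)$. In the weighted version, the two requirements fail at $v$ with probabilities at most $e^{-n_0}$ and $1/(40n_0^2)$. In the unit-rate version, a link has hazard rate $x/(1+x)$, which lies in $[x/2,x]$ for $x\le1$. So the first requirement fails with probability at most $e^{-n_0^2/4}$. Given that it holds, the second fails with probability at most $m_j\cdot2n_0\theta_j\cdot\theta_j/(40n_0^2)=1/(20n_0)$. Since $n_0\ge9$, a union bound proves the claim.

From any lower neighbor of $v$, iterating $\gamma$ leads to the restriction of $v$ to $A_a\setminus\{j\}$ through links of rank below $j$. On the event of the claim, any two lower neighbors of $v$ are therefore within tree distance $2Ln_0\theta_j/\Lambda<\theta_j/(40n_0^2)$. Each link outside the tree is then slower than the tree path between its ends, so shortest paths between layer nodes follow the tree.

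Let a query to a layer node $v$ also reveal $\Omega(v)$ and $t_0$. A query to a middle node can then be simulated by queries to the two ends of its link. At a cost of $0.1$ in the probability of success, we may suppose that queries to layer nodes are always answered according to the tree. We bound the success of $L-1$ such queries.

\emph{The hidden path.} Choose the source $u_L$ uniformly in layer $L$, and put $u_{a-1}=\gamma(u_a)$. Each $u_a$ is uniform in its layer, and its label at $\min A_a$ is discarded in passing to $u_{a-1}$. Hence
\begin{equation}\label{eq:fresh}
\prob{u_a=v\mid u_0,\dots,u_{a-1}}\le1/Q\qquad\text{for all }v\text{ and all }a\ge1 .
\end{equation}
By symmetry, the delays can be generated as follows. Sample the path $(u_a)$. Independently, sample an array $\Omega'(v)$ for each node and an array $\Omega''_a$ for each layer, all with their unconditioned laws. Off the path, set $\Omega(v)=\Omega'(v)$. Obtain $\Omega(u_a)$ from $\Omega''_a$ by cyclically shifting the lower neighbors so that the fastest link leads to $u_{a-1}$. Reveal $\Omega'$ and $\Omega''$ to the querier, fix its random choices, and let $\gamma'$ be the pointer map defined by $\Omega'$.

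Suppose that the $\gamma'$-path from $v$, including $v$, avoids $u_b,\dots,u_L$. Then the answer at $v$ is a known function of $u_0,\dots,u_b$. To see this, let $u_a$ be the first node of that path that lies on the hidden path, so $a<b$. The time $t(u_a)$ is determined by $\Omega''$. If $v\ne u_a$, the rest of the answer is determined by $\Omega'$. If $v=u_a$, it is determined by $\Omega''$ and $u_0,\dots,u_{a+1}$.

Consider the run in which the $b$-th query is always answered by this function. In that run the $b$-th queried node depends only on $u_0,\dots,u_{b-1}$. Its $\gamma'$-path has at most one node per layer, so by \eqref{eq:fresh} it meets $\{u_b,\dots,u_L\}$ with probability at most $L/Q$. If this never happens, the run agrees with the actual one. Its output depends only on $u_0,\dots,u_{L-1}$, and equals $u_L$ with probability at most $1/Q$. The probability of success is thus at most $0.1+L^2/Q<1/2$. So both versions require $K\ge L/2$.

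\emph{Parameters.} For (a), use the unit-rate version with $k=h$. Then $L=2^h-1$, $\ln n_0=O(h^2)$ and $\ln n=O(h^3)$. For (b), use the weighted version with $h=k^2$. Then $k^k\le L+1\le(k^2+1)^k$, so $\ln L=\Theta(k\ln k)$ and $\ln n=\Theta(k^2\ln k)$, while $\kappa\le n^{6h}$. For (c), use the weighted version with $k=1$. Then $L=h$ and $n=8h^3+1$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}

If all interviews are correct, infection times strictly decrease along the walk, so it reaches the source unless the budget runs out. If $k>\ell$, the budget \eqref{eq:budget} exceeds $nr$ and cannot run out. We therefore assume $k\le\ell$ and bound the length of the walk. We use the integers
\begin{equation}\label{eq:par}
F_i=J_{i-1}^{2k}=J_i/J_{i-1},\qquad w_i=8\ell^7F_i,\qquad S_i=2\ell^2J_i,\qquad b_i=2\ell^5J_{i-1},
\end{equation}
and the sets of sizes
\[
\cM_i=\{B^{i+1}F_i^{-j}:j=0,1,\dots\}\cap(B^i,B^{i+1}] .
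\]
Each $\cM_i$ has at most $\ell$ elements, and so does $\cS$.

\medskip
\noindent{\bf\em Step 1: The certified bounds cannot be improved.}
A \emph{configuration} assigns to each edge an independent unit-rate Poisson process on $(0,\infty)$, whose first point is $\xi_e$. Call it \emph{typical} if $\mu<\xi_e\le1/\mu$ for all $e$. This fails with probability at most $n^2\mu\le\delta/100$. By \eqref{eq:ifra}, in a typical configuration all delays are at least $2$ and all distances are at most $W$. Let $\cC$ be the event that $X\le\bar X$ for all $X\in\mathcal X$.

\begin{lemma}\label{lem:cert}
We have $\prob{\cC}\ge1-\delta/50$. If $X\in\mathcal X$, $s$ is an integer and $\prob{\cC\cap\{X>s\}}\le0.9^\ell$, then $\bar X\le s$. In particular $\rho_1=0$, and $\rho_m$ is nondecreasing in $m$.
\end{lemma}

\begin{IEEEproof}
Setting all bounds to $W$ makes \eqref{eq:phi} at most $\delta/100+2n^2W\eta=\delta/50$. This gives the first claim. If $\bar X\ge1$, lowering $\bar X$ by one changes \eqref{eq:phi} by $\prob{\cC\cap\{X>\bar X-1\}}-\eta$, which must be nonnegative. So $\prob{\cC\cap\{X>\bar X-1\}}>0.9^\ell$, and this also holds when $\bar X=0$. The second claim follows. The last two follow from $R_1=0$ and $R_m\le R_{m+1}$.
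\end{IEEEproof}

We apply this through sprinkling. Take independent configurations with delays $\omega^{(j)}$, and factors $a_j\ge1$ with $\sum_j1/a_j\le1$. Dilate the $j$-th configuration by $a_j$, superpose the results, and add an independent process of rate $1-\sum_j1/a_j$. This \emph{merged} configuration has the original law, and by \eqref{eq:ifra} its delays satisfy $\omega_e\le a_j\omega^{(j)}_e$ for every $j$. Lemma~\ref{lem:cert} now gives the following principle.

\smallskip
\noindent\emph{Boosting.} Suppose that an experiment on finitely many independent configurations succeeds with probability at least $1/10$. Repeat it independently $\ell$ times and merge all the configurations used. Let $s$ be an integer. If one success, together with $\cC$ for the merged configuration, forces $X\le s$, then $\bar X\le s$.

\medskip
\noindent{\bf\em Step 2: The lists cover the nodes with large balls.}

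\begin{lemma}\label{lem:list}
With probability at least $1-\delta/10$, the following holds for all nodes $u,y$, all levels $i$ and all $s\in\cS$. If $\sigma_i(y)\le s$ and $\ell(D(u,y)+s)<\sigma_{i+1}(u)$, then some $z\in\cL(u)$ has $D(u,z)\le D(u,y)$ and $T(z,y)\le2\ell s$.
\end{lemma}

\begin{IEEEproof}
Fix $u,y,i,s$ satisfying the hypotheses, which are deterministic. Run the scan without its stopping rule, and let $z_1,\dots,z_h$ be the nodes kept up to and including the turn of $y$. We first show that $h<4B$.

Call $z_j$ \emph{isolated} if $T(z_j,z_{j'})>2s$ for all $j'<j$. Each $z_j$ is isolated with probability above $1/2$. By Markov's inequality, at least $h/4$ of them are isolated with probability at least $1/3$. Also,
\[
\prob{R_{B^{i+1}}(u)\le D(u,y)+s}<1/10,
\]
since otherwise boosting with factors $\ell$ would give $\sigma_{i+1}(u)\le\ell(D(u,y)+s)$. As $1/3>1/10+1/50$, there is a configuration in $\cC$ that has at least $h/4$ isolated nodes and fewer than $B^{i+1}$ nodes within distance $D(u,y)+s$ of $u$. In it, the balls of radius $s$ about the isolated nodes are disjoint. Each has at least $B^i$ nodes and lies within distance $D(u,y)+s$ of $u$. Hence $h<4B$, and $z_1,\dots,z_h\in\cL(u)$.

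Whether or not $y$ was kept, $\prob{\min_jT(z_j,y)\le2s}\ge1/2$. Merging $\ell$ configurations with factors $\ell$ gives $\prob{\min_jT(z_j,y)>2\ell s}\le2^{-\ell}$. There are at most $n^2\ell^2$ choices of $(u,y,i,s)$, so \eqref{eq:ell} completes the proof.
\end{IEEEproof}

\medskip
\noindent{\bf\em Step 3: Every route has few surprises.}
A \emph{cell} is a pair $(e,j)$ with $e\in E$ and $j\in\{1,\dots,\mu^{-2}\}$. Its \emph{length} is $\lceil\phi_e(j\mu)\rceil$. It is \emph{occupied} if the process of $e$ has a point in $((j-1)\mu,j\mu]$, in which case $\omega_e$ is at most its length. Cells are occupied independently, each with probability $1-e^{-\mu}\le\mu$.

A \emph{route} is a sequence of at most $n$ consecutive steps. A step is either an \emph{edge step}, which crosses an edge and is labeled by a cell of that edge, or a \emph{jump} between any two nodes. For an integer $w$, put
\[
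|\pi|_w=w\sum_{\text{edge steps of }\pi}(\text{length of the cell})+\sum_{\text{jumps }v\to z\text{ of }\pi}D(v,z).
\]
A route is \emph{open} in a group of configurations if each of its cells is occupied in at least one of them. If a route $\pi$ from $u$ to $y$ is open in a group that enters a merger with factors $w$, then
\begin{equation}\label{eq:route}
T(u,y)\le|\pi|_w\quad\text{whenever the merged configuration lies in }\cC .
\end{equation}

\begin{definition}\label{def:surprise}
A route $\pi$ from $u$ to $y$ is \emph{surprising} if, for some level $i$, one of the following holds.
\begin{itemize}
\item[(S1)] $\sigma_i(u)>\sigma_i(y)+|\pi|_{\ell^6}$.
\item[(S2)] For some $m\in\cM_i$ and $s\in\cS$, we have $\rho_{m/F_i}(y)\le s$ and $|\pi|_{w_i}+4\ell s<\min\{D(u,y),\rho_m(u)\}$.
\end{itemize}
\end{definition}

Condition (S2) addresses the two-hub example of the introduction. A short route may well end at a node $y$ with large $D(u,y)$. If that is likely, however, then $u$ reaches many well separated nodes of this kind, so the ball of $u$ must be much larger than the ball of $y$.

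\begin{lemma}\label{lem:rare}
For each node $u$, the probability that some surprising route from $u$ is open in a group of $\ell$ independent configurations is less than $1/2$.
\end{lemma}

\begin{IEEEproof}
There are at most $2\ell^3$ choices of a condition and its parameters. It suffices to show that each choice contributes less than $\ell^{-4}$. Suppose that one does not.

\emph{Case (S1).} A route satisfying the condition is open in a group of $\ell^5$ configurations with probability at least $1-1/e$. Boost with factors $\ell^6$. On success and on $\cC$, \eqref{eq:route} gives
\[
R_{B^i}(u)\le T(u,y)+R_{B^i}(y)\le|\pi|_{\ell^6}+\sigma_i(y)\le\sigma_i(u)-1 .
\]
Hence $\sigma_i(u)\le\sigma_i(u)-1$, a contradiction.

\emph{Case (S2).} Write $F=F_i$ and $w=w_i$. The experiment uses $4F$ groups of $\ell^6$ configurations each, and one extra configuration with metric $T^*$. When its $\ell$ repetitions are merged, the groups get factors $w=8\ell^7F$ and the extra configurations get factors $2\ell$. The reciprocals of these factors sum to one.

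With probability at least $1-e^{-\ell}$, some route satisfying the condition is open in group $j$. If so, choose one by a fixed rule, call it $\pi_j$, and let $y_j$ be its end. Say that $j$ \emph{covers} a node $y$ if $y_j$ is defined, $D(u,y_j)\le D(u,y)$ and $T^*(y_j,y)\le2s$. In that case the merged configuration satisfies, on $\cC$,
\[
T(u,y)\le|\pi_j|_w+4\ell s\le D(u,y_j)-1\le D(u,y)-1 .
\]
By boosting, each fixed node $y$ is covered with probability less than $1/10$.

Call $j$ \emph{good} if $y_j$ is defined and no other index covers it. The node $y_j$ is independent of the other groups and of $T^*$. So $j$ fails to be good with probability at most $e^{-\ell}+1/10\le1/8$. By Markov's inequality, with probability at least $5/6-1/50$ there are $F$ good indices and the extra configuration lies in $\cC$.

Suppose this happens. For two good indices we have $T^*(y_j,y_{j'})>2s$, since otherwise one would cover the end of the other. The $T^*$-balls of radius $s$ about the good ends are therefore disjoint. Each has at least $m/F$ nodes, because $\rho_{m/F}(y_j)\le s$. In the merged configuration, on $\cC$, all their nodes are within distance $\max_j|\pi_j|_w+2\ell s\le\rho_m(u)-1$ of $u$. Boosting gives $\rho_m(u)\le\rho_m(u)-1$, a contradiction.
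\end{IEEEproof}

Surprising routes may still be open from many starting nodes. To show that they cannot follow one another many times, we use the following form of \cite[Theorem 1.1]{PP}.

\smallskip
\noindent\emph{Park--Pham theorem.} There is an absolute constant $C_1$ with the following property. Let $\cF$ be an increasing family of subsets of a finite set, whose minimal members have at most $n$ elements, $n\ge2$. Suppose that a random subset containing each element independently with probability $q$ belongs to $\cF$ with probability less than $1/2$. Then there is a family $\cH$ such that every member of $\cF$ contains a member of $\cH$, and
\[
\sum_{H\in\cH}\Big(\frac{q}{C_1\log_2n}\Big)^{|H|}\le\frac12 .
\]

Call a route a \emph{piece} if none of its initial segments is surprising. A route with no steps is a piece.

\begin{lemma}\label{lem:cut}
With probability at least $1-\delta/10$, the true configuration has the following property. Every open route whose edge steps use distinct edges can be cut into at most $\ell$ pieces by deleting steps.
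\end{lemma}

\begin{IEEEproof}
Let $\cF_u$ be the family of sets of cells that contain all the cells of some surprising route from $u$. In a group of $\ell$ configurations, cells are occupied independently with probability $q=1-e^{-\ell\mu}\ge\ell\mu/2$. By \eqref{eq:ell}, $q/(C_1\log_2n)\ge4\mu$. Lemma~\ref{lem:rare} and the Park--Pham theorem give a family $\cH_u$ such that every member of $\cF_u$ contains a member of $\cH_u$, and $\sum_{H\in\cH_u}(4\mu)^{|H|}\le1/2$. In particular $\emptyset\notin\cH_u$. Since $2h4^{-h}\le1/2$ for integers $h\ge1$,
\begin{equation}\label{eq:small}
\sum_{H\in\cH_u}2|H|\,\mu^{|H|}\le1/4 .
\end{equation}
A \emph{chain} is a sequence $(u_1,H_1,\dots,u_\ell,H_\ell)$ in which $H_j\in\cH_{u_j}$, the $H_j$ are pairwise disjoint, and $u_{j+1}$ is an endpoint of the edge of some cell in $H_j$. There are at most $2|H_j|$ choices for $u_{j+1}$. By \eqref{eq:small}, the expected number of chains with all cells occupied is at most $n4^{-\ell}\le\delta/10$. Suppose there is no such chain.

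Take a route as in the statement, and let $u_1$ be its first node. If it is not a piece, consider its shortest surprising initial segment. The cells of that segment include some $H_1\in\cH_{u_1}$. Delete the last step whose cell lies in $H_1$. The part before the deleted step is a piece, and the part after it starts at an endpoint $u_2$ of an edge of $H_1$. Repeat with that part. The sets $H_1,H_2,\dots$ are occupied, and they are disjoint because the edges are distinct. So the process stops after fewer than $\ell$ deletions.
\end{IEEEproof}

\medskip
\noindent{\bf\em Step 4: The walk is short.}
Assume from now on that the true configuration is typical, lies in $\cC$ and satisfies Lemmas~\ref{lem:list} and~\ref{lem:cut}, and that all interviews are correct. This has probability at least $1-\delta$. The rest of the proof is deterministic.

View the walk of {\bf JUMP}$(k)$, run without a budget limit, as a route. A move to the parent across $e$ is an edge step, labeled by the cell that contains $\xi_e$. Any other move is a jump, and its \emph{level} is the least level at which it is admissible. This route is open and uses distinct edges, so Lemma~\ref{lem:cut} applies to all of its subwalks. The \emph{gain} of a step or a subwalk is the decrease of $t$ along it. Each step has gain $g\in[2,W]$, so $g\le\chi(g)\le\ell g$. An edge step has gain $g=\omega_e$, and its cell has length at most $\lceil\phi_e(2\xi_e)\rceil\le3g$.

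The function $\chi$ leaves a margin when steps are combined. If the gains $g_1,\dots,g_h$ sum to $g$, then all but one largest are at most $g/2$, and hence
\begin{equation}\label{eq:margin}
\chi(g)-\sum_j\chi(g_j)=\sum_jg_j\log_2\frac g{g_j}\ge g-\max_jg_j .
\end{equation}

Below, ``piece'' means a subwalk that is a piece. An \emph{$(i,m)$-piece} is a piece whose jumps have level at most $i$, and whose first node $u$ and gain $g$ satisfy $S_ig<\rho_m(u)$. We allow $i=-1$, which means that there are no jumps.

\begin{lemma}\label{lem:sum}
Let $i\ge0$, and let $\pi$ be a piece from $u$ to $y$ whose jumps have level at most $i$. Let $g_1,\dots,g_h$ be the gains of its steps, and $g$ their sum. Then $|\pi|_{w_i}\le\ell J_ig$ and
\begin{equation}\label{eq:sum}
\frac{\sigma_i(u)}{2J_{i-1}}+\frac{|\pi|_{w_i}}{J_i}\le\sum_j\chi(g_j)+\sigma_i(y).
\end{equation}
Moreover, if $S_{i-1}g<\sigma_i(u)$, then $\pi$ is an $(i-1,B^i)$-piece.
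\end{lemma}

\begin{IEEEproof}
Call a step \emph{low} if it is not a jump of level $i$. By \eqref{eq:adm}, \eqref{eq:par} and $J_{i-1}\ge\ell^8$, a low step contributes at most $J_{i-1}\chi(g_j)$ to $|\pi|_{\ell^6}$ and at most $J_i\chi(g_j)/2$ to $|\pi|_{w_i}$. A jump of level $i$ contributes at most $J_i\chi(g_j)$ to $|\pi|_{w_i}$. This gives the first claim.

Let $y'$ be the start of the first jump of level $i$, or $y'=y$ if there is none. The initial segment ending at $y'$ does not satisfy (S1), so
\[
\frac{\sigma_i(u)}{2J_{i-1}}\le\frac{\sigma_i(y')}{2J_{i-1}}+\frac12\sum_{j\text{ low}}\chi(g_j).
\]
Add $|\pi|_{w_i}/J_i$ to both sides. Each low step then accounts for at most $\chi(g_j)$ on the right. If there is no jump of level $i$, this proves \eqref{eq:sum}. If there is one, then \eqref{eq:adm} for the first such jump also pays for the term $\sigma_i(y')/(2J_{i-1})$, and \eqref{eq:sum} holds even without $\sigma_i(y)$. In that case $\sigma_i(u)\le2J_{i-1}\ell g\le S_{i-1}g$, which proves the last claim.
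\end{IEEEproof}

The next lemma is the only place where we use that the algorithm moves to an earliest node of $Z$. For a node $y$ of a piece, at least two steps after its first node $u$, let $x(y)$ be the gain from $u$ to $y$ minus the largest gain of a single step between them. Then $x(y)\ge2$, and $x$ is nondecreasing along the piece.

\begin{lemma}\label{lem:dich}
Let $i\ge0$ and $m\in\cM_i$. Every node $y$ of an $(i,m)$-piece, other than the first two, satisfies
\[
\rho_{m/F_i}(y)>S_i\,x(y)/b_i\qquad\text{or}\qquad\sigma_i(y)>S_{i-1}\,x(y)/b_i .
\]
\end{lemma}

\begin{IEEEproof}
Suppose both fail, and write $x=x(y)$. Let $\pi$ be the initial segment from $u$ to $y$, with gains $g_1,\dots,g_h$ and total gain $g\ge x$. Let $s$ and $s'$ be the least elements of $\cS$ that are at least $\rho_{m/F_i}(y)$ and $\sigma_i(y)$, respectively. Since $S_{i-1}/b_i=\ell^{-3}$, we have
\[
\sigma_i(y)\le x/\ell^3,\qquad s'\le2x/\ell^3,\qquad 4\ell s\le8\ell S_ix/b_i\le J_ix/4 .
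\]
By Lemma~\ref{lem:sum}, $|\pi|_{w_i}+4\ell s\le(\ell+\frac14)J_ig\le S_ig<\rho_m(u)$. As $\pi$ does not satisfy (S2), it follows that
\begin{equation}\label{eq:near}
D(u,y)\le|\pi|_{w_i}+4\ell s\le|\pi|_{w_i}+J_ix/4 .
\end{equation}
Consequently,
\[
\ell(D(u,y)+s')\le\ell(\ell+1)J_ig\le S_ig<\rho_m(u)\le\sigma_{i+1}(u).
\]
Lemma~\ref{lem:list} gives $z\in\cL(u)$ with $D(u,z)\le D(u,y)$ and $t(z)\le t(y)+2\ell s'$. The gain $g'=t(u)-t(z)$ therefore satisfies
\[
g'\ge g-4x/\ell^2>g-x=\max_jg_j\ge2 .
\]
In particular, $z\in V_N$. Now use \eqref{eq:near}, \eqref{eq:sum} and \eqref{eq:margin}, and then the fact that $\chi$ is increasing with derivative at most $2\ell$ on $[2,W]$:
\[
\frac{\sigma_i(u)}{2J_{i-1}}+\frac{D(u,z)}{J_i}
\le\chi(g)-x+\frac x{\ell^3}+\frac x4
\le\chi(g)-\frac{8x}{\ell}
\le\chi\Big(g-\frac{4x}{\ell^2}\Big)\le\chi(g').
\]
So the jump from $u$ to $z$ was admissible. Its gain exceeds $g_1$, the gain of the step that the algorithm took from $u$. This is a contradiction.
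\end{IEEEproof}

\emph{The recursion.} Let $M(i,m)$ be the largest number of nodes in an $(i,m)$-piece, or $0$ if there is no such piece. Put $M_i=M(i,B^{i+1})$. Since $\rho_1=0$, we have $M_{-1}=0$.

Consider an $(i,m)$-piece with $m\in\cM_i$. Divide its nodes, other than the first two, into at most $\ell$ subwalks according to the integer $a$ with $2^a\le x(y)<2^{a+1}$. Within one of these subwalks, the gains other than one largest sum to less than $2^{a+1}$. By deleting that largest step and dividing time into equal intervals, we cut the subwalk into at most $4b_i$ subwalks of gain at most $2^a/b_i$. Lemma~\ref{lem:cut} cuts each of them into at most $\ell$ pieces.

A resulting piece with first node $y$ has gain at most $x(y)/b_i$. By Lemmas~\ref{lem:dich} and~\ref{lem:sum}, it is an $(i,m/F_i)$-piece or an $(i-1,B^i)$-piece. If $m/F_i\le B^i$, the first alternative implies the second, by Lemma~\ref{lem:sum} and $\sigma_i\ge\rho_{m/F_i}$. Since $2+4\ell^2b_i\le J_{i-1}^2$, we obtain
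\[
M(i,m)\le J_{i-1}^2\max\{1,\ M_{i-1},\ M(i,m/F_i)\},
\]
where the last entry may be omitted when $m/F_i\notin\cM_i$. We have $|\cM_i|\le1+\ln B/\ln F_i$ and $F_i=J_{i-1}^{2k}$. Iterating over $\cM_i$ therefore gives
\[
M_i\le J_{i-1}^2B^{1/k}\max\{1,M_{i-1}\}.
\]
Put $J=J_{k-1}=\ell^{\,8(2k+1)^k}$. Since $2\sum_{j=0}^{k-1}(2k+1)^j\le(2k+1)^k$, iterating over the levels gives
\[
M_{k-1}\le B\prod_{i=0}^{k-1}J_{i-1}^2\le BJ .
\]

\emph{The whole walk.} Put $t_N=R_N(v_1)$. Every node $y$ of the walk satisfies $t(y)\le t_N\le t(y)+R_N(y)$. Hence $t_N-t(y)\le\rho_N(y)\le W$, and $t_N-t(y)\ge2$ after the first node. Divide the nodes after the first into at most $\ell$ subwalks according to the integer $a$ with $2^a\le t_N-t(y)<2^{a+1}$. Cut each into at most $S_{k-1}$ subwalks of gain less than $2^a/S_{k-1}$, and each of those into at most $\ell$ pieces. All these are $(k-1,N)$-pieces. So the number of nodes in the walk is at most
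\[
1+\ell^2S_{k-1}M_{k-1}\le3\ell^4J^2B .
\]
Each node of the walk accounts for at most $2+k\ell\lceil4B\rceil\le7\ell^2B$ interviews, and $r\le2\ell/(p-1/2)^2$. The number of queries is thus at most
\[
\frac{42\,\ell^7J^2B^2}{(p-1/2)^2}\le\frac{J^3N^{2/k}}{(p-1/2)^2},
\]
which is the right side of \eqref{eq:budget}.

For the last claim of the theorem, let $n$ be large and take $k=\lfloor\ln\ln n/(2\ln\ln\ln n)\rfloor$. Then $(2k+1)^k\le\sqrt{\ln n}$, so the power of $\ell$ in \eqref{eq:budget} is $\exp(O(\sqrt{\ln n}\,\ln\ln n))$. Also $N^{2/k}\le n^{O(\ln\ln\ln n/\ln\ln n)}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:gap}}

Theorem~\ref{thm:na} gives $\Omega(n)\le K_{na}(n)\le O(n\ln^3n)$, and Theorem~\ref{thm:upper} gives $K_{ad}(n)\le n^{O(\ln\ln\ln n/\ln\ln n)}$. The networks of Theorem~\ref{thm:lower}(b) have $\exp(\Theta(k^2\ln k))$ nodes for $k=2,3,\dots$. So for large $n$ one of them has between $n^{\Omega(1)}$ and $n$ nodes, and it satisfies $\ln\kappa\le\ln^3n$. Hence $K_{ad}(n)\ge\exp(\Omega(\sqrt{\ln n\,\ln\ln n}))$. Taking ratios proves both bounds. \hfill$\blacksquare$

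\section{Conclusion}

With direction and time questions, adaptive querying finds the source with a subpolynomial budget on every known graph. This requires independent delays with known laws satisfying \eqref{eq:ifra}, a quasi-polynomial bound on $\kappa/\delta$, and answers that are true with a fixed probability above $1/2$. Non-adaptive querying can need a linear budget. The exponent of the worst-case adaptivity gap is thus settled, but its lower-order term is not. For $\ln\kappa\le\ln^3n$, the optimal adaptive budget lies between $\exp(\Omega(\sqrt{\ln n\,\ln\ln n}))$ and $n^{O(\ln\ln\ln n/\ln\ln n)}$, and we do not know which bound is closer to the truth.

\end{document}
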